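\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\I}{\mathcal I}
\newcommand{\W}{\mathcal W}
\newcommand{\Err}{\mathcal R}
\newcommand{\Lh}{\mathcal L_h}
\newcommand{\N}{\mathsf N}
\newcommand{\inv}{\widehat\pi_{\lambda,h}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\title{Lattice Noise Breaks the Near-Linear Accuracy of\\
Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
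\maketitle

\begin{abstract}
Xin and Zhang recently lowered the Wasserstein complexity of the Moreau--Yosida unadjusted Langevin algorithm (MYULA) from $\widetilde O(\varepsilon^{-4/3})$ to $\widetilde O(\varepsilon^{-1})$. Their proof uses Gaussian noise, whereas first-order weak accuracy for smooth potentials needs only three Gaussian moments. We show that their theorem has no such extension, and we determine the loss. For one fixed target, a Gaussian with a hinge penalty, every bounded symmetric lattice noise leaves a bias $\Omega(h^{3/4})$ for every smoothing parameter. It therefore needs $\Omega(\varepsilon^{-4/3})$ iterations, however many Gaussian moments it matches. In dimension one this is sharp: the bias is $\widetilde O(h^{3/4})$ for all targets in their class and all bounded symmetric noises. For each such noise, an integral of its characteristic function gives the exact complexity exponent on the hinge target. For rescaled uniform noise on $\{\pm1,\pm\alpha\}$ the exponent is $\frac43-\frac2{3\nu}$, where $\nu$ is the irrationality exponent of $\alpha$. The main step identifies the bias of the mean with a positive quadratic form in the small-scale error of the invariant law.
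\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $\pi\propto e^{-f-g}$, where $f$ is smooth and $m$-strongly convex and $g$ is convex and Lipschitz. MYULA \cite{DMP} samples from $\pi$ by iterating
\begin{equation}\label{eq:myula}
 X_{n+1}=X_n-h\nabla(f+g_\lambda)(X_n)+\sqrt{2h}\,\xi_{n+1},
\end{equation}
where $g_\lambda$ is the Moreau envelope of $g$ and the $\xi_n$ are independent standard Gaussians. Xin and Zhang \cite{XZ} proved that the invariant law is within $\widetilde O(h)$ of $\pi_\lambda\propto e^{-f-g_\lambda}$ in $W_2$, almost uniformly in $\lambda$. This reduced the iteration count from $\widetilde O(\varepsilon^{-4/3})$ \cite{XZb} to $\widetilde O(\varepsilon^{-1})$.

A nonsmooth target thus has the same order of accuracy as a smooth one. In the smooth weak-error theory this order does not depend on the noise, and fair random signs do as well as Gaussians. The proof in \cite{XZ}, however, rests on smoothing by the heat semigroup. We ask whether the theorem can be strengthened to cover the noises allowed in the smooth theory, and whether any of them gives a better exponent.

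\subsection{Contribution}

Both answers are negative. Let the $\xi_n$ be independent copies of a symmetric variable $\xi$ with variance one and $|\xi|\le B$. Define its \emph{resonance integral}
\begin{equation}\label{eq:I}
 \I(h):=h^{3/2}\int_{1/B}^\infty\frac{\mathrm du}{hu^2+\psi(u)^2},
 \qquad \psi(u):=1-\E\cos(u\xi).
\end{equation}
Our example is the \emph{hinge target}
\begin{equation}\label{eq:hinge}
 f(x)=\tfrac12(x+2)^2,\qquad g(x)=\max\{x,0\}.
\end{equation}
Theorem~\ref{thm:hinge} shows that its long-run $W_2$ error is at least $c\,\I(h)$ for every $\lambda>0$, and that a suitable $\lambda$ attains the same exponent in $h$. This yields the following exact exponents of $1/\varepsilon$ in the iteration complexity (Theorem~\ref{thm:complexity}).
\begin{center}
\begin{tabular}{lc}
\hline
Noise, scaled to variance one & Exponent\\
\hline
any lattice law, for example random signs & $4/3$\\
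uniform on $\{\pm1,\pm\alpha\}$, $\alpha$ of irrationality exponent $\nu$ & $4/3-2/(3\nu)$\\
any law with a density & $1$\\
\hline
\end{tabular}
\end{center}
The possible exponents fill exactly the interval $[1,4/3]$. With lattice noise, the whole gain of \cite{XZ} over \cite{XZb} is lost. Theorem~\ref{thm:upper} shows that no one-dimensional target loses more. The lower bounds hold in every dimension. The upper bounds are proved only in dimension one, and hence for separable targets.

\paragraph{Proof strategy.}
The following heuristic explains the exponent and is not used in the proofs. Each drift step piles up mass of order $h$ at the kink. After $n$ steps of a lattice walk, a fraction $n^{-1/2}$ of this mass is back at the same site, displaced by about $nh$ to one side of the kink. The displacement reaches the lattice spacing when $n\approx h^{-1/2}$. The resulting imbalance is $h\sum_{n\le h^{-1/2}}n^{-1/2}\asymp h^{3/4}$. The corresponding sum in the heat expansion of \cite[Section~5.2]{XZ} is harmonic.

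The proof works with the stationary equation. On an interval where the drift $b=(f+g_\lambda)'$ has one sign, a localized density error $v$ approximately solves $Av+bv=S$. Here $A$ is a skew-adjoint convolution operator determined by the noise, and $S$ is explicit (Section~\ref{sec:flux}). Skew-adjointness gives $\langle S,v\rangle\approx\int bv^2$. For the hinge target, the left side is proportional to the bias of the mean and the right side has order $\I(h)$ (Section~\ref{sec:hinge}). For the upper bounds, a maximum principle carries estimates from such intervals across the mode and across large kinks (Section~\ref{sec:upper}).

\subsection{Related Work}

\paragraph{MYULA with Gaussian noise.}
The closest work is \cite{XZ}, which follows \cite{XZa,XZb} and the first-order bound of Pedrotti and Whalley \cite{PW} for smooth targets. We borrow from \cite[Sections~4.2--4.3]{XZ} the idea of comparing the invariant law with an averaged density $\bar\rho$ and reducing the bias to the flux $H$ between them. Their bounds on $H$ differentiate the Gaussian kernel, so we need a different argument at that point.

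\paragraph{Non-Gaussian increments.}
Simplified weak schemes are classical \cite{KP,DP}. For smooth coefficients and observables, first-order bias of the invariant law under moment conditions on the noise is proved, for example, in \cite{MST}. Cheng, Bartlett and Jordan \cite{CBJ} obtain $W_2$ bias $O(\sqrt h)$ for bounded, possibly asymmetric noise in any dimension, assuming bounded third derivatives. Theorem~\ref{thm:upper} goes below the scale $\sqrt h$ of one increment without any smoothness of $g$.

\paragraph{Discontinuous drift and arithmetic effects.}
For Gaussian increments and a scalar drift of bounded variation, Bencheikh and Jourdain \cite{BJ} prove weak order one up to a logarithm. The exponent $3/4$ is a known barrier for \emph{pathwise} approximation with discontinuous drift \cite{MGY}. That barrier holds for Gaussian increments and gives no lower bound on the error in law. Diophantine properties of the summands are known to govern rates in the central limit theorem, and our four-point laws are suggested by Bobkov's work \cite{Bobkov}. There the arithmetic is detected by distribution functions, while here it changes the mean. We know of no earlier result giving weak order $3/4$ for a simplified Euler scheme.

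\section{Preliminaries}

We work on $\R$. The norm and inner product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\widehat w(k)=\int e^{-ikx}w(x)\dd x$. Functions of bounded variation are taken right-continuous, with derivative measure $\mathrm dw$. The closed $t$-neighborhood of an interval $I$ is $I^t$.

Constants $c,C,h_0>0$ depend only on $B$ and on the parameters $m,L_f,G$ of Assumption~\ref{ass:target}. They never depend on $h$ or $\lambda$. The symbols $O(\cdot)$ and $\asymp$ refer to such constants. We set $\Lambda:=\log(1/h)$, and write $X\lesssim Y$ or $X=\widetilde O(Y)$ for $|X|\le C\Lambda^CY$.

\subsection{Moreau regularization and transport}

If $g$ is convex and $G$-Lipschitz, then $g_\lambda(x)=\inf_y\{g(y)+(x-y)^2/(2\lambda)\}$ has a nondecreasing, $\lambda^{-1}$-Lipschitz derivative bounded by $G$. Under Assumption~\ref{ass:target} we use two known inequalities:
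\begin{equation}\label{eq:known}
 \sqrt m\,W_2(\pi_\lambda,\pi)\le\frac{G^2\lambda}4,
 \qquad
 W_2^2(\mu,\pi_\lambda)\le\frac2m\,\chi^2(\mu\,\|\,\pi_\lambda)
 \quad\text{for every law }\mu .
\end{equation}
The first is \cite[Proposition~5.9]{XZa}. The second is Talagrand's inequality \cite{OV} combined with $\mathrm{KL}\le\chi^2$.

\subsection{The noise operator}

Put
\[
 \zeta:=\sqrt{2h}\,\xi,\qquad a:=B\sqrt{2h},\qquad
 \N w(x):=\E w(x+\zeta),\qquad K(x):=h^{-1}\E(\zeta-|x|)_+ .
\]
The kernel $K$ is an even Lipschitz probability density supported in $[-a,a]$. Since $\E|\xi|\ge1/B$, we have $K\ge c/a$ on $[-ca,ca]$. As distributions, $hK''=\operatorname{Law}(\zeta)-\delta_0$, so
\begin{equation}\label{eq:peano}
 \N w-w=h\,(K*w)'' .
\end{equation}
Let $Aw:=K'*w$ and $s:=\Theta-K*\Theta$, where $\Theta=\one_{[0,\infty)}$. Then $s$ is odd almost everywhere, and $w-K*w=s*\mathrm dw$. With $p(k):=\psi(\sqrt{2h}\,k)/h$,
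\begin{equation}\label{eq:symbols}
 \widehat K=p/k^2,\qquad \widehat{Aw}=i(p/k)\widehat w,\qquad
 |\widehat s|=(1-\widehat K)/|k| .
\end{equation}
The operator $A$ is bounded and skew-adjoint on $L^2$. Hence, if $\tilde b$ is a bounded function of constant sign with $|\tilde b|\ge\beta>0$, then
\begin{equation}\label{eq:coercive}
 \langle Aw+\tilde bw,w\rangle=\int\tilde b\,w^2,
 \qquad \|Aw+\tilde bw\|\ge\beta\|w\| .
\end{equation}
We write $[w]_\beta:=\|(A+\beta)^{-1}w\|=\|(A-\beta)^{-1}w\|$, so that $[w]_\beta\le\|w\|/\beta$.

\subsection{Drift maps}

\begin{lemma}[Integration by parts for the drift step]\label{lem:drift}
Let $b$ be nondecreasing and $L$-Lipschitz, and let $T_tx=x-tb(x)$ with $0\le tL\le1/2$. If $\phi$ is bounded and Borel and $\int(1+|b|)\,|\mathrm dw|<\infty$, then
\begin{equation}\label{eq:fubini}
 \int\phi\,(w-w\circ T_t)\dd x=\int\Bigl(\int_y^{T_t^{-1}y}\phi\Bigr)\dd w(y).
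\end{equation}
If $\omega$ has bounded variation and compact support, and a Borel function $w$ satisfies $|w|\le M$ on this support and on its image under $T_t$, then
\begin{equation}\label{eq:sbp}
 \Bigl|\int\omega\,(w-w\circ T_t)\dd x\Bigr|
 \le tM\Bigl(\int|b|\,|\mathrm d\omega|+\int|\omega|\,b'\dd x\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The map $T_t$ is increasing and bi-Lipschitz, and \eqref{eq:fubini} is Fubini's theorem. Writing $1=T_t'+tb'$ and changing variables gives
\[
 \int\omega\,(w-w\circ T_t)=\int(\omega-\omega\circ T_t^{-1})\,w-t\int\omega b'\,(w\circ T_t).
\]
By Fubini again, $\int|\omega-\omega\circ T_t^{-1}|\le\int|y-T_ty|\,|\mathrm d\omega|(y)$. This proves \eqref{eq:sbp}.
\end{proof}

\section{Moreau--Yosida Sampling with General Noise}

\subsection{Problem formulation and assumptions}

The first assumption is that of \cite{XZ} with $d=1$.

\begin{assumption}[Target]\label{ass:target}
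We have $f\in C^2(\R)$ with $0<m\le f''\le L_f$, and $g$ is convex and $G$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The $\xi_n$ in \eqref{eq:myula} are independent copies of a symmetric variable $\xi$ with $\E\xi^2=1$ and $|\xi|\le B$.
\end{assumption}

Let $\mu_n$ be the law of $X_n$, and let $\mathcal P_2$ be the set of laws with finite second moment. Write
\[
 U:=f+g_\lambda,\qquad b:=U',\qquad L_\lambda:=L_f+\lambda^{-1},\qquad Tx:=x-hb(x).
\]
If $x_*$ minimizes $U$, then $m|x-x_*|\le|b(x)|\le L_f|x-x_*|+2G$.

\begin{proposition}[Invariant law]\label{prop:invariant}
If $hL_\lambda\le1/2$, each step of \eqref{eq:myula} contracts $W_2$ by the factor $1-mh$. There is a unique invariant law $\inv\in\mathcal P_2$, and $\inv(|x-x_*|>t)\le Ce^{-ct^2}$.
\end{proposition}

\begin{proof}
Since $1/2\le T'\le1-mh$, shared noise gives the contraction and hence the invariant law. Start at $X_0=x_*$. By induction, $\E(X_n-x_*)^2\le2/m$. Changing $\xi_j$ moves $X_n$ by at most $2a(1-mh)^{n-j}$, and the squares of these numbers sum to at most $8B^2/m$. The bounded differences inequality gives the tail bound for $X_n$, and we let $n\to\infty$.
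\end{proof}

\subsection{Main results}

Below, $c_0\in(0,1/4]$ is a universal constant fixed in Section~\ref{sec:flux}. Set
\begin{equation}\label{eq:gamma}
 \I^*(h):=h\int_h^\infty\frac{\I(t)}{t^2}\dd t,
 \qquad
 \gamma(\xi):=\liminf_{h\downarrow0}\frac{\log\I(h)}{\log h}.
\end{equation}

\begin{theorem}[Bias on the hinge target]\label{thm:hinge}
Consider \eqref{eq:hinge} under Assumption~\ref{ass:noise}, and let $h\le h_0$. For every $\lambda>0$ and every $\mu_0\in\mathcal P_2$,
\begin{align}
 \liminf_{n\to\infty}\E X_n-\int x\dd\pi&\ge c\,\I(h)-Ch,\label{eq:mean}\\
 \limsup_{n\to\infty}W_2(\mu_n,\pi)&\ge c\,\I(h).\label{eq:lower}
\end{align}
For $\lambda=2h/c_0$,
\begin{equation}\label{eq:hinge-upper}
 W_2(\inv,\pi)\le C\,\I^*(h)\log^C(1/h).
\end{equation}
\end{theorem}

\begin{theorem}[Bias for all targets and noises]\label{thm:upper}
Under Assumptions~\ref{ass:target} and~\ref{ass:noise}, if $h\le h_0$ and $hL_\lambda\le c_0$, then
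\[
 W_2(\inv,\pi_\lambda)\le Ch^{3/4}\log^C(1/h).
\]
\end{theorem}

Let $N_\varepsilon$ be the least $N$ for which some $\lambda,h>0$ give $\sqrt m\,W_2(\mu_n,\pi)\le\varepsilon$ for all $n\ge N$, starting from $X_0=0$. This is the form of the guarantee in \cite[Theorem~3.5]{XZ}, with no restriction on $\lambda$ or $h$. The irrationality exponent $\nu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $\nu'$ for which $|\alpha-j/q|<q^{-\nu'}$ holds for infinitely many fractions $j/q$.

\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Let Assumption~\ref{ass:noise} hold.
\begin{enumerate}
\item[(i)] For the hinge target, if $\xi$ takes values in $\Delta\mathbb Z$ and $\varepsilon\le c$, then $N_\varepsilon\ge c\,\Delta^2\varepsilon^{-4/3}$.
\item[(ii)] For every fixed target satisfying Assumption~\ref{ass:target}, $N_\varepsilon\le\varepsilon^{-4/3}\log^C(1/\varepsilon)$ for all small $\varepsilon$.
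\item[(iii)] For the hinge target,
\[
 \limsup_{\varepsilon\downarrow0}\frac{\log N_\varepsilon}{\log(1/\varepsilon)}
 =\frac1{\gamma(\xi)}\in\Bigl[1,\frac43\Bigr].
\]
This equals $1$ if $\xi$ has a density. It equals $\frac43-\frac2{3\nu}$ if $\xi$ is uniform on a multiple of $\{\pm1,\pm\alpha\}$, where $\alpha\in(0,1)$ has irrationality exponent $\nu$.
\end{enumerate}
\end{theorem}

Every $\nu\in[2,\infty]$ is realized by a suitable continued fraction, so every exponent in $[1,4/3]$ occurs. For instance, $\alpha=1/\sqrt2$ gives exponent $1$ with two random bits per step. In contrast, part (i) shows that noise stored on a grid needs spacing at most $\varepsilon^{1/6}$, up to logarithms, to retain near-linear complexity.

\begin{remark}[Moment matching does not help]
For each $k$, the Gaussian mean of $(x^2,x^4,\dots,x^{2k})$ is interior to the convex hull of this curve. It is therefore a convex combination of finitely many points of the curve with rational $x$. Symmetrizing gives a bounded lattice law with the first $2k+1$ Gaussian moments. Take this noise and $\lambda=h^{4/5}$. The step-size condition of \cite[Theorem~3.4]{XZ} holds for small $h$. Yet \eqref{eq:lower}, \eqref{eq:known} and Lemma~\ref{lem:resonance}(b) give $W_2(\inv,\pi_\lambda)=\Omega(h^{3/4})$.
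\end{remark}

\begin{remark}[Dimension]
Add standard Gaussian coordinates to \eqref{eq:hinge}. Then $m=L_f=G=1$ and the first coordinate of the chain is unchanged, so the lower bounds hold in $\R^d$. For separable $f$ and $g$ and independent noise coordinates, the bias upper bounds hold with an extra factor $\sqrt d$.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

We first state the estimates on the noise and on the stationary equation, and reduce the Wasserstein bias to a pointwise flux bound. We then prove the three theorems. Unless stated otherwise, $h\le h_0$ and $hL_\lambda\le c_0$.

\subsection{The analytic estimates}

Both lemmas are proved in Appendix~\ref{app:resonance}.

\begin{lemma}[Size of the resonance integral]\label{lem:resonance}
The function $\I$ is increasing, and the following hold.
\begin{enumerate}
\item[(a)] $ch\le\I(h)\le\I^*(h)\le Ch^{3/4}$.
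\item[(b)] If $\xi$ takes values in $\Delta\mathbb Z$, then $\I(h)\ge c\,\Delta^{3/2}h^{3/4}$.
\item[(c)] If $\xi$ has a density, then $\gamma(\xi)=1$.
\item[(d)] For the four-point law of Theorem~\ref{thm:complexity}, $\gamma(\xi)=3\nu/(4\nu-2)$, read as $3/4$ if $\nu=\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Response to a unit kink]\label{lem:fourier}
We have $[s]_1^2\asymp\I(h)$ and
$\displaystyle\int\frac{|\widehat s(k)|^2}{|1+ip(k)/k|}\dd k\le C\,\I^*(h)$.
\end{lemma}

\subsection{The stationary residual}

Let $\rho:=T_\#\inv$, and let $F$ be its distribution function. Define
\[
 \bar F:=K*F,\qquad \bar\rho:=\bar F'=K*\rho,\qquad H:=F-\bar F,\qquad
 \Lh w:=\frac{\N w-w\circ T}h .
\]
The law $\rho$ may be singular, but $\bar\rho$ is a Lipschitz density. The distribution function of $\inv$ is $F\circ T$, and by stationarity it is also $\N F$. Together with \eqref{eq:peano}, this gives the exact identities
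\begin{equation}\label{eq:stationary}
 \Lh F=0\ \text{ everywhere},\qquad
 \bar\rho'=-\frac{F-F\circ T}h\ \text{ almost everywhere}.
\end{equation}

Let $\Omega_j:=[x_*-j\Lambda,x_*+j\Lambda]$. On $\Omega_6$ we have $|b|\le C\Lambda$, so $T$ and $T^{-1}$ move points by at most $Ch\Lambda\le a$. Call a closed interval $I\subset\Omega_4$ \emph{short} if $\int_I|b|\le3$.

\begin{lemma}[Coarse density estimates]\label{lem:coarse}
For $x\in\Omega_5$, we have $\bar\rho\ge\bar\rho(x)/2>0$ on $[x-2a,x+2a]$, and
\begin{equation}\label{eq:coarse}
 |H(x)|\le\rho([x-a,x+a])\le Ca\,\bar\rho(x).
\end{equation}
If $I$ is short, then $\sup_{I^a}\bar\rho\le C\inf_{I^a}\bar\rho$. Moreover, for $x,y\in I$ and $\beta=\max\{|b(x)|,|b(y)|\}$,
\begin{equation}\label{eq:ode}
 \bigl|\bar\rho(y)e^{U(y)-U(x)}-\bar\rho(x)\bigr|
 \le C\beta\Bigl(\sup_{I^a}|H|+h\beta\,\bar\rho(x)\Bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:coarse}.

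\paragraph{The local error.}
Given a short interval $I$, let $x_0$ minimize $|b|$ on $I$, and set
\[
 \kappa:=\bar\rho(x_0),\qquad
 \Phi(x):=\int_{x_0}^xe^{U(x_0)-U(y)}\dd y,\qquad
 D:=\frac{F-\bar F(x_0)}\kappa-\Phi .
\]
We have $\Phi''=-b\Phi'$, and $\Phi'\asymp1$ on $I^a$. By \eqref{eq:coarse} and \eqref{eq:ode}, $|\bar\rho/\kappa-\Phi'|\le Ca|b|$ on $I$. Integration gives
\begin{equation}\label{eq:DH}
 |D-H/\kappa|\le Ca\int_I|b|,\qquad |D|\le Ca\qquad\text{on }I.
\end{equation}
Since $K$ is even, Taylor's formula and \eqref{eq:stationary} give, on $I$,
\begin{gather}
 H/\kappa=D-K*D+O\bigl(h\sup\nolimits_{I^a}|b|\bigr),\label{eq:HD}\\
 \Lh D=-r,\qquad r:=\Lh\Phi=K*\Phi''-\Phi''+O(h|b|^3).\label{eq:residual}
\end{gather}

\paragraph{Windows.}
A \emph{window} is an interval $\W\subset I$ of length $\ell\ge100a$ on which $\beta\le|b|\le2\beta$ for some $\beta>0$. In particular, $\beta\ell\le3$. Choose a smooth cutoff $0\le\chi\le1$ that equals one on the middle third of $\W$, is supported in its middle half, and satisfies $|\chi^{(j)}|\le C\ell^{-j}$ for $j\le3$. Fix a Schwartz probability density $P$ with $\widehat P$ supported in $[-1,1]$, and write $P_\delta=\delta^{-1}P(\cdot/\delta)$. Define
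\begin{gather*}
 \delta:=h\beta/\sqrt{c_0},\qquad z:=\chi D,\qquad v:=P_\delta*\mathrm dz,\\
 S:=\chi\Phi''-K*(\chi\Phi''),\qquad
 \Err:=\ell^{-3/2}\Bigl(\sup_I|D|+a\beta\ell\Bigr).
\end{gather*}
Thus $v$ is the density error, localized to $\W$ and resolved down to the length of one drift step.

\begin{lemma}[Stationary flux bounds]\label{lem:window}
For every window there is a function $\tilde b$ on $\R$ with $\beta\le|\tilde b|\le2\beta$, whose constant sign is that of $b$ on $\W$, such that
\begin{equation}\label{eq:window}
 \|Av+\tilde bv-S\|\le\tfrac12\beta\|v\|+C\Err .
\end{equation}
Furthermore,
\begin{gather}
 \|v\|\le4[S]_\beta+C\Err/\beta,\qquad
 [S]_\beta\le3\|v\|+C\Err/\beta,\qquad
 [S]_\beta\le C(1+\beta)\sqrt{\I(h)},\label{eq:two-sided}\\
 |\mathrm dz|([x-t,x+t])\le C(t+\sqrt t\,\|v\|)\quad(t\ge\delta),\qquad
 \|z-P_\delta*z\|_\infty\le C(\delta+\sqrt\delta\,\|v\|).\label{eq:mass}
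\end{gather}
Finally, $\W$ contains an interval $Z$ of length $10a$ with
\begin{equation}\label{eq:block}
 \osc_ZD\le C\bigl(h\beta+a\ell^{-1/2}\|v\|\bigr).
\end{equation}
\end{lemma}

The proof is in Section~\ref{sec:flux}. The next lemma transfers bounds from two such intervals to the gap between them.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $Z_-,Z_+\subset\Omega_4$ be disjoint intervals of length at least $2a$, with convex hull $I'$. Let $w,V$ be locally bounded Borel functions with $\inf_{I'}(\Lh V-|\Lh w|)>0$. Then
\[
 \sup_{I'}|w|\le\sup_{Z_-\cup Z_+}|w|+\osc_{I'}V .
\]
\end{lemma}

\begin{proof}
Let $u=V\pm w$, so that $\Lh u\ge\eta$ on $I'$ for some $\eta>0$. If $y$ lies between $Z_-$ and $Z_+$, then $T^{-1}y$ and $T^{-1}y+\zeta$ lie in $I'$. Hence
\[
 u(y)\le\N u(T^{-1}y)-h\eta\le\sup_{I'}u-h\eta .
\]
Therefore $\sup_{I'}u=\sup_{Z_-\cup Z_+}u$ for both signs, which gives the claim.
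\end{proof}

On a short interval, $b(y)(y-x_0)\ge0$. So $V_0(y):=(y-x_0)^2$ satisfies
\begin{equation}\label{eq:V0}
 \Lh V_0(y)=2+2b(y)(y-x_0)-hb(y)^2\ge1\qquad(y\in I).
\end{equation}

\subsection{A flux-to-transport estimate}

\begin{proposition}\label{prop:transport}
If $h\le\eta\le\sqrt h$ and $|H|\le\eta\bar\rho$ on $\Omega_2$, then $W_2(\inv,\pi_\lambda)\lesssim\eta$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:invariant} and strong convexity, the laws $\rho$, $\bar\rho$ and $\pi_\lambda$ have tails $Ce^{-ct^2}$ about $x_*$. Their mass and second moment outside $\Omega_{1/2}$ are therefore less than $h^4$.

Cover $\Omega_1$ by $C\Lambda^2$ short intervals and apply \eqref{eq:ode} on each. The ratio $\bar\rho/\pi_\lambda$ varies on $\Omega_1$ by a factor $1+\widetilde O(\eta)$, so by normalization it equals $1+\widetilde O(\eta)$ there. Let $\bar\rho_1$ be $\bar\rho$ conditioned on $\Omega_1$. Then \eqref{eq:known} gives $W_2(\bar\rho_1,\pi_\lambda)\lesssim\eta$, and the tail bound gives $W_2(\bar\rho,\bar\rho_1)\le h$.

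For $x\in\Omega_1$, the hypothesis and the first assertion of Lemma~\ref{lem:coarse} give
\[
 \bar F(x-2\eta)\le F(x)\le\bar F(x+2\eta).
\]
So the quantiles of $\rho$ and $\bar\rho$ at levels in $[h^4,1-h^4]$ differ by at most $2\eta$. By Cauchy--Schwarz and the bounded fourth moments, the other levels contribute at most $Ch^2$ to $W_2^2(\rho,\bar\rho)$. Finally, $W_2(\inv,\rho)\le h\|b\|_{L^2(\inv)}\le Ch$.
\end{proof}

\subsection{Proof of the hinge theorem}\label{sec:hinge}

\begin{proof}[Proof of Theorem~\ref{thm:hinge}]
Here $b(x)=x+2+\theta_\lambda(x)$, where $\theta_\lambda(x)=\min\{1,x_+/\lambda\}$. We first take $\lambda=\lambda_0:=2h/c_0$, so that $hL_\lambda\le c_0$.

\emph{The window at the kink.}
The interval $I=\W=[-1/3,1/3]$ is short, and it is a window with $\beta=5/3$ and $b>0$. We have $\delta\asymp h$, and $\Err\le C\sqrt h$ by \eqref{eq:DH}. Lemma~\ref{lem:coarse} and the tail bound give $\kappa\asymp1$. Put $\sigma:=\Phi'(0)\asymp1$. The function
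\[
 \chi\Phi''+\sigma\theta_\lambda=-\chi\,(x+2)\Phi'+\theta_\lambda\,(\sigma-\chi\Phi')
\]
is constant on each side of $\W$. It is $C$-Lipschitz, because $|\sigma-\Phi'|\le C\lambda$ on $[0,\lambda]$. Also $\|\theta_\lambda-\Theta\|\le\sqrt\lambda$. Applying $w\mapsto w-K*w$ therefore gives
\begin{equation}\label{eq:Ss}
 \|S+\sigma s\|\le C\sqrt h .
\end{equation}
Now \eqref{eq:two-sided} and Lemmas~\ref{lem:fourier} and~\ref{lem:resonance}(a) imply
\begin{equation}\label{eq:v-size}
 c\,\I(h)-Ch\le\|v\|^2\le C\,\I(h).
\end{equation}
Write $\mathcal E:=h+\sqrt h\,\|v\|$. Since $z=D$ on $[-1/9,1/9]$, equations \eqref{eq:HD} and \eqref{eq:mass} give
\begin{equation}\label{eq:Hv}
 H/\kappa=s*v+O(\mathcal E)\ \text{ on }[-\tfrac1{10},\tfrac1{10}],
 \qquad \rho([-Ch,Ch])=O(\mathcal E).
\end{equation}
As $s$ is odd, \eqref{eq:Ss} gives $(s*v)(0)=-\langle s,v\rangle=\sigma^{-1}\langle S,v\rangle+O(\mathcal E)$. Pairing \eqref{eq:window} with $v$ and using \eqref{eq:coercive} gives $\langle S,v\rangle\ge\frac12\beta\|v\|^2-C\mathcal E$. Hence
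\begin{equation}\label{eq:H0}
 H(0)\ge c\|v\|^2-C\mathcal E .
\end{equation}

\emph{The bias of the mean.}
Let $\bar x=\int x\dd\pi$. We test the stationary equation against the Stein kernel \cite{Stein}
\[
 \tau(x):=\frac1{\pi(x)}\int_x^\infty(y-\bar x)\pi(y)\dd y>0 .
\]
It solves $\tau'=b_0\tau-(x-\bar x)$ with $b_0=x+2+\one_{x>0}$, where we use the left derivative at zero. With $\mathsf M(t)=\int_0^\infty e^{-ty-y^2/2}\dd y$,
\[
 \tau(x)=1-(3+\bar x)\mathsf M(x+3)\ \ (x\ge0),\qquad
 \tau(x)=1+(2+\bar x)\mathsf M(-x-2)\ \ (x\le0).
\]
So $\tau$ and its first three derivatives are bounded on each half-line, and $\tau'=\tau(0)\one_{x>0}+\tau_1$ with $\tau_1$ Lipschitz. By \eqref{eq:stationary} and \eqref{eq:fubini},
\[
 \int K*\tau'\dd\rho=-\int\tau\bar\rho'\dd x
 =\int\frac1h\Bigl(\int_y^{T^{-1}y}\tau\Bigr)\rho(\mathrm dy)
 =\int(b\circ T^{-1})\,\tau\dd\rho+O(h).
\]
We have $|b(T^{-1}y)-b_0(y)|\le Ch(1+|y|)+\one_{|y|\le Ch}$. By \eqref{eq:Hv}, we may therefore replace $b\circ T^{-1}$ by $b_0$ at a cost $O(\mathcal E)$. The equation for $\tau$ then gives
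\[
 \int(x-\bar x)\dd\rho=\int(K*\tau'-\tau')\dd\rho+O(\mathcal E).
\]
The jump part of $\tau'$ contributes exactly $\tau(0)H(0)$ to the right side. The rest contributes $O(h)$, by $|K*\tau_1-\tau_1|\le Ch+Ca\one_{[-a,a]}$ and \eqref{eq:coarse}. The laws $\rho$ and $\inv$ have the same mean. Thus \eqref{eq:H0}, Young's inequality and \eqref{eq:v-size} give
\begin{equation}\label{eq:mean0}
 \int x\dd\widehat\pi_{\lambda_0,h}-\bar x\ge c\,\I(h)-Ch .
\end{equation}

\emph{Arbitrary smoothing.}
Let $\lambda>0$ be arbitrary, and write $T^\lambda$ for its drift map. For every $x$ we have $\theta_\lambda(x)\le\theta_{\lambda_0}(x+\lambda_0)$, so $T^\lambda x+\lambda_0\ge T^{\lambda_0}(x+\lambda_0)$. Let $X_n^0$ be the $\lambda_0$-chain with the same starting point and noise. Since $T^{\lambda_0}$ is increasing, induction gives $X_n+\lambda_0\ge X_n^0$. Now \eqref{eq:mean0} proves \eqref{eq:mean}.

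\emph{Removing the term $Ch$.}
Let $w_\infty:=\limsup_nW_2(\mu_n,\pi)$ and fix $\phi\in C_c^\infty(-3,-1)$. Near its support, $b=x+2$ for every $\lambda$. Uniformly in $x$ and $\lambda$,
\[
 \N\phi(T^\lambda x)-\phi(x)=h(\phi''-b\phi')
 +h^2\Bigl(\tfrac12b^2\phi''-b\phi'''+\tfrac16\E\xi^4\,\phi''''\Bigr)+O(h^3).
\]
Integration by parts gives $\int(\phi''-b\phi')\dd\pi=0$ and
\[
 \int(\tfrac12b^2\phi''-b\phi''')\dd\pi=\int\phi''(1-\tfrac12b^2)\dd\pi,
 \qquad \int\phi''''\dd\pi=\int\phi''(b^2-1)\dd\pi .
\]
These two functionals of $\phi$ are linearly independent, because a nonzero polynomial times a Gaussian is not affine on an interval. Choose $\phi$ so that they equal $1$ and $0$. Integrate the expansion against $\mu_n$ and average over $n$. The left side telescopes, and both coefficients on the right are $C$-Lipschitz. Hence $0\ge h^2-Chw_\infty-Ch^3$, that is, $w_\infty\ge ch$. By \eqref{eq:mean}, also $w_\infty\ge c\,\I(h)-Ch$. Together these prove \eqref{eq:lower}.

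\emph{The upper bound near the kink.}
Return to $\lambda=\lambda_0$. By \eqref{eq:window}, \eqref{eq:Ss} and \eqref{eq:v-size},
\[
 (A+\beta)v=-\sigma s+w,\qquad \|w\|\le C\sqrt{\I(h)} .
\]
Fourier inversion, Cauchy--Schwarz and Lemma~\ref{lem:fourier} give
\[
 \|s*v\|_\infty\le C\int\frac{|\widehat s|^2}{|\beta+ip/k|}\dd k+[s]_\beta\|w\|\le C\,\I^*(h).
\]
By \eqref{eq:Hv}, $|H|\le C\,\I^*(h)\bar\rho$ on $[-1/10,1/10]$.

\emph{The upper bound away from the kink.}
Let $x\in\Omega_2$ with $|x|>1/10$. If $x\in[-3,-1]$, take $I=[-3.5,-0.5]$ with windows $[-3.5,-3.1]$ and $[-0.9,-0.5]$. Otherwise $|b(x)|\ge1$, and we take the interval $I$ of radius $1/(20|b(x)|)$ about $x$, with its outer thirds as windows.

In both cases $I$ is short, $\beta\ge c$, $\ell\ge c/\Lambda$, and $b$ is affine on $I^a$. Hence the first four derivatives of $\Phi$ are $\widetilde O(1)$ there. It follows that $|r|\lesssim h$ on $I$, and that $\|S\|+\Err\lesssim a$ for each window. By \eqref{eq:two-sided} and \eqref{eq:block}, the windows contain intervals $Z_\pm$ of length $10a$ on which $\osc D\lesssim h$.

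Choose $d_0,d_1$ so that $D_1:=D-d_0-d_1\Phi$ vanishes at one point of each of $Z_\pm$. These points are at least $c/\Lambda$ apart, so \eqref{eq:DH} gives $|d_1|\lesssim a$. Therefore $|D_1|\lesssim h$ on $Z_\pm$, and $|\Lh D_1|=|(1+d_1)r|\lesssim h$ on $I$. Lemma~\ref{lem:max} with $V=C\Lambda^ChV_0$ gives $|D_1|\lesssim h$ on $[x-a,x+a]$. Since
\[
 H/\kappa=(D_1-K*D_1)+(1+d_1)(\Phi-K*\Phi),
\]
we obtain $|H(x)|\lesssim h\,\bar\rho(x)$.

We have shown that $|H|\lesssim\I^*(h)\bar\rho$ on $\Omega_2$. Proposition~\ref{prop:transport} and \eqref{eq:known} give \eqref{eq:hinge-upper}.
\end{proof}

\subsection{Proof of the general bias theorem}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta(x):=|H(x)|/\bar\rho(x)$. We claim that
\begin{equation}\label{eq:recursion}
 \eta(x)\le\tfrac13\sup_{|y-x|\le h^{1/9}}\eta(y)+\widetilde O(h^{3/4})
 \qquad(x\in\Omega_3).
\end{equation}
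Iterating $\lceil\Lambda\rceil$ times and then using \eqref{eq:coarse} gives $\eta\lesssim h^{3/4}$ on $\Omega_2$. The theorem then follows from Proposition~\ref{prop:transport}. To prove the claim, fix $x\in\Omega_3$.

\emph{Choice of two windows.}
Let $t_h:=\Lambda h^{1/4}$. Starting at $x_*$, divide $\R$ into consecutive cells on each of which $\int|b|=t_h$. Outside the two cells touching $x_*$, strong convexity gives $b^2\ge2m(U-U(x_*))\ge2mt_h$. On $\Omega_4$ we have $|b|\le C\Lambda$. Since $b$ is monotone, at most $C\Lambda$ cells in $\Omega_4$ have $\max|b|>2\min|b|$. Each remaining cell is a window with
\[
 t_h/2\le\beta\ell\le t_h,\qquad \beta\le C\Lambda,\qquad \ell\ge ch^{1/4}.
\]
Take the nearest such cell on each side of $x$, and let $I$ be their convex hull. Then
\begin{equation}\label{eq:I-size}
 \tfrac m4|I|^2\le\int_I|b|\le C\Lambda t_h\lesssim h^{1/4}.
\end{equation}
So $I$ is short and $|I|\le h^{1/9}$. By \eqref{eq:DH},
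\begin{equation}\label{eq:DH2}
 D=H/\kappa+\widetilde O(h^{3/4})\qquad\text{on }I.
\end{equation}

\emph{The boundary values.}
Let $M=\sup_I|D|$. By \eqref{eq:two-sided} and Lemma~\ref{lem:resonance}(a), each window has $\|v\|\le C\Lambda h^{3/8}+C\Err/\beta$. Also $a/(\beta\ell^2)\le4a\beta/t_h^2\le C/\Lambda$. Hence \eqref{eq:block} gives an interval of length $10a$ in each window on which
\[
 \osc D\le\widetilde O(h^{3/4})+\frac{Ca}{\beta\ell^2}(M+at_h)
 \le\frac{CM}\Lambda+\widetilde O(h^{3/4}).
\]
Let $Z_\pm$ be the middle parts, of length $8a$, of these two intervals. On $Z_\pm$, the quantity $|D-K*D|$ obeys the same bound. By \eqref{eq:HD} and \eqref{eq:DH2},
\begin{equation}\label{eq:boundary}
 \sup_{Z_-\cup Z_+}|D|\le CM/\Lambda+\widetilde O(h^{3/4}).
\end{equation}

\emph{The barrier.}
By \eqref{eq:residual} and the monotonicity of $b$,
\[
 |r(y)|\le C\bigl(b(y+a)-b(y-a)\bigr)+Ca\Lambda^2\qquad(y\in I).
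\]
Let $V_1(y):=\int_{y-2a}^{y+2a}U$. Then $V_1''(y)=b(y+2a)-b(y-2a)$, and $|V_1'|\le Ca\Lambda$ on $I^a$. By \eqref{eq:peano},
\[
 \Lh V_1(y)\ge b(y+a)-b(y-a)-Ca\Lambda^2\qquad(y\in I).
\]
In view of \eqref{eq:V0}, we can choose constants $C_1,C_2$ so that $V=C_1V_1+C_2a\Lambda^2V_0$ satisfies $\Lh V\ge|r|+a$ on $I$. By \eqref{eq:I-size},
\[
 \osc_IV\le Ca\int_{I^{2a}}|b|+Ca\Lambda^2|I|^2\lesssim h^{3/4}.
\]
Lemma~\ref{lem:max} and \eqref{eq:boundary} give $|D(x)|\le CM/\Lambda+\widetilde O(h^{3/4})$. Since $\bar\rho\asymp\kappa$ on $I$, equation \eqref{eq:DH2} turns this into \eqref{eq:recursion} for small $h$.
\end{proof}

\subsection{Proof of the end-to-end complexity theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Consider the hinge target, and suppose that $W_2(\mu_n,\pi)\le\varepsilon\le c$ for all $n\ge N$. If $h>1$, then $X_n$ has variance at least $2$ for $n\ge1$, while $\pi$ has variance at most $1$. If $h\le1$, then
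\begin{equation}\label{eq:one-sided}
 X_{n+1}\ge(1-h)X_n-3h+\sqrt{2h}\,\xi_{n+1}.
\end{equation}
For $h_0\le h\le1$, this gives $X_n\ge-3-B\sqrt{2/h_0}$, whereas the support of $\pi$ is unbounded below. Both cases are impossible for small $c$, so $h\le h_0$.

Taking expectations in \eqref{eq:one-sided} gives $\E X_N\ge-3Nh$. The mean of $\pi$ is at most $-2$, so $\E X_N\le-1$. Together with \eqref{eq:lower}, this shows that
\begin{equation}\label{eq:necessary}
 c\,\I(h)\le\varepsilon,\qquad N\ge1/(3h).
\end{equation}
Part (i) now follows from Lemma~\ref{lem:resonance}(b).

For (ii), take $\lambda=\varepsilon/G^2$ and $h=\varepsilon^{4/3}\log^{-C}(1/\varepsilon)$ with $C$ large. For small $\varepsilon$, Theorem~\ref{thm:upper} and \eqref{eq:known} give $\sqrt m\,W_2(\inv,\pi)\le\varepsilon/2$. By Proposition~\ref{prop:invariant}, the remaining error is at most $\varepsilon/2$ after $Ch^{-1}\log(1/\varepsilon)$ steps.

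For (iii), Lemma~\ref{lem:resonance}(a) gives $\gamma(\xi)\in[3/4,1]$. If $0<\gamma'<\gamma(\xi)$, then \eqref{eq:gamma} shows that $\I^*(h)\log^C(1/h)=o(h^{\gamma'})$. Take $h=\varepsilon^{1/\gamma'}$ in \eqref{eq:hinge-upper}. Contraction then gives $N_\varepsilon\le C\varepsilon^{-1/\gamma'}\log(1/\varepsilon)$ for small $\varepsilon$.

If $\gamma'>\gamma(\xi)$, there are $h_j\downarrow0$ with $\I(h_j)\ge h_j^{\gamma'}$. Let $\varepsilon_j=ch_j^{\gamma'}/2$, with $c$ from \eqref{eq:necessary}. Since $\I$ is increasing, accuracy $\varepsilon_j$ forces $h<h_j$, so $N_{\varepsilon_j}\ge1/(3h_j)$. Letting $\gamma'\to\gamma(\xi)$ from both sides proves the formula. The two examples follow from Lemma~\ref{lem:resonance}(c,d).
\end{proof}

\section{Stationary Flux Estimates}\label{sec:flux}

This section proves Lemma~\ref{lem:window}. We localize the equation for $D$ with a Caccioppoli-type inequality. We then mollify it with a commutator estimate in the style of \cite{DL}, using the positivity of $\rho$ in place of a bound on its density.

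Write $M=\sup_I|D|$, and recall that $\beta\ell\le3$ and $M\le Ca$. On $\W$ we have $|\Phi''|\le C\beta$ and $|\Phi'''|\le C(b'+b^2)$. Hence $\Phi''$ on $\W$, and $\chi\Phi''$ and $S$ on $\R$, have total variation at most $C\beta$.

\subsection{Localization}

Let $\Sigma:=\N(D^2)-(\N D)^2$ be the variance of $D(x+\zeta)$. Since $\N D=D\circ T-hr$, on the support of $\chi$ we have
\[
 \Sigma\le\bigl(\N(D^2)-D^2\bigr)+\bigl(D^2-D^2\circ T\bigr)+2hM|r| .
\]
Integrate against $\omega=(\chi')^2$. The first term gives $\int D^2(\N\omega-\omega)\le ChM^2\ell^{-3}$. By \eqref{eq:sbp}, the second gives at most $ChM^2\beta\ell^{-2}$. For the third, \eqref{eq:residual} and the variation bound give $\int_{\operatorname{supp}\chi}|r|\le Ca\beta$. Therefore
\begin{equation}\label{eq:cacc}
 \int(\chi')^2\,\Sigma\le Ch\ell^{-3}(M^2+Ma\beta\ell)\le Ch\Err^2 .
\end{equation}

The product rule for $\Lh$ and Taylor's formula for $\chi$ give
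\begin{align*}
 \Lh z&=-\chi r+h^{-1}\E\bigl[(\chi(x+\zeta)-\chi(x))D(x+\zeta)\bigr]
       +h^{-1}(\chi-\chi\circ T)\,D\circ T\\
 &=-\chi r+h^{-1}\chi'\,\E[\zeta D(x+\zeta)]+O(M\ell^{-2})\one_\W .
\end{align*}
Since $\zeta$ is centered, $|\E[\zeta D(x+\zeta)]|\le\sqrt{2h\Sigma}$. By \eqref{eq:cacc}, the last two terms have $L^2$ norm at most $C\Err$. By \eqref{eq:residual}, $-\chi r=S+O(a\beta/\ell)\one_\W$. Hence
\begin{equation}\label{eq:localized}
 \|\Lh z-S\|\le C\Err .
\end{equation}

\subsection{Positivity and the drift commutator}

In this subsection, $C_P$ denotes constants depending only on $P$. Since
\[
 \mathrm dz=\kappa^{-1}\chi\rho+(\chi'D-\chi\Phi')\dd x,
\]
the negative part of $\mathrm dz$ has density at most $C$. So $P_\delta*|\mathrm dz|\le|v|+C$. Since $\int_{-1}^1P>0$, it follows that
\begin{equation}\label{eq:positivity}
 |\mathrm dz|([x-t,x+t])\le C_P\int_{x-2t}^{x+2t}(|v|+C)\qquad(t\ge\delta).
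\end{equation}
Cauchy--Schwarz gives the first bound in \eqref{eq:mass}. Applying that bound to $|z(x)-z(x-t)|$ and integrating against $P_\delta(t)$ gives the second.

Set $\tilde b=b\circ T^{-1}$ on the middle half of $\W$, and extend it continuously by constants. This function is nondecreasing and $2L_\lambda$-Lipschitz, and $\beta\le|\tilde b|\le2\beta$. On the support of $z$ we have $T^{-1}y-y=h\tilde b(y)$. By \eqref{eq:fubini},
\begin{align*}
 h^{-1}P_\delta*(z-z\circ T)(x)
 &=\int\!\!\int_0^{\tilde b(y)}P_\delta(x-y-ht)\dd t\dd z(y)\\
 &=\tilde b(x)v(x)+E_1(x)+E_2(x),
\end{align*}
where
\[
 E_1(x):=\int_0^{\tilde b(x)}\bigl(v(x-ht)-v(x)\bigr)\dd t,\qquad
 E_2(x):=\int\!\!\int_{\tilde b(x)}^{\tilde b(y)}P_\delta(x-y-ht)\dd t\dd z(y).
\]
The transform $\widehat v$ is supported in $[-1/\delta,1/\delta]$, so $\|v'\|\le\|v\|/\delta$. Thus
\[
 \|E_1\|\le2h\beta^2\|v'\|\le2\sqrt{c_0}\,\beta\|v\| .
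\]
For $|t|\le2\beta$ we have $|ht|\le\delta$. The decay of $P$ then gives
\[
 P_\delta(x-y-ht)\le C_P\,\delta^{-1}\sum_{n\ge1}n^{-4}\,\one_{|x-y|\le n\delta}.
\]
Let $\omega_n(x)=\tilde b(x+n\delta)-\tilde b(x-n\delta)$. By \eqref{eq:positivity},
\[
 |E_2(x)|\le C_P\sum_{n\ge1}n^{-4}\,\omega_n(x)\,\delta^{-1}\int_{x-2n\delta}^{x+2n\delta}(|v|+C).
\]
For the term with $|v|$, use $\|\omega_n\|_\infty\le4nL_\lambda\delta\le4n\sqrt{c_0}\,\beta$. For the constant term, use $\|\omega_n\|^2\le2n\delta\beta^2$, which follows from monotonicity. This gives
\[
 \|E_2\|\le C_P\sqrt{c_0}\,\beta\|v\|+C\beta\sqrt\delta .
\]
We now fix $c_0$ so that $(2+C_P)\sqrt{c_0}\le1/2$. By \eqref{eq:peano}, $h^{-1}P_\delta*(\N z-z)=Av$. Hence
\begin{equation}\label{eq:mollified}
 \|P_\delta*\Lh z-Av-\tilde bv\|\le\tfrac12\beta\|v\|+C\beta\sqrt\delta .
\end{equation}

\subsection{Proof of the flux bounds}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
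The bounds \eqref{eq:mass} were proved above. The variation bound on $S$ gives $\|P_\delta*S-S\|\le C\beta\sqrt\delta$. Since $\beta\ell\le3$, we have $\sqrt\delta\le Ca\ell^{-1/2}$, and so $\beta\sqrt\delta\le C\Err$. Now \eqref{eq:localized} and \eqref{eq:mollified} prove \eqref{eq:window}.

Let $\beta_0=\pm\beta$ have the sign of $\tilde b$. Put $v_0=(A+\beta_0)^{-1}S$ and $w=Av+\tilde bv-S$. Then $\|v_0\|=[S]_\beta$, and
\[
 (A+\tilde b)(v-v_0)=w+(\beta_0-\tilde b)v_0,\qquad
 (A+\beta_0)(v-v_0)=w+(\beta_0-\tilde b)v .
\]
By \eqref{eq:coercive} and \eqref{eq:window},
\[
 \|v-v_0\|\le\min\{\|v_0\|,\|v\|\}+\tfrac12\|v\|+C\Err/\beta .
\]
This gives the first two bounds in \eqref{eq:two-sided}. For the third, $S=s*\mathrm d(\chi\Phi'')$ gives $|\widehat S|\le C\beta|\widehat s|$. Hence $[S]_\beta\le C\beta[s]_\beta\le C(1+\beta)[s]_1$, and Lemma~\ref{lem:fourier} applies.

The middle third of $\W$ contains at least $\ell/(60a)$ nonoverlapping intervals of length $10a$, and $\int_\W|v|\le\sqrt\ell\,\|v\|$. On one of these intervals, say $Z$,
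\[
 \osc_Z(P_\delta*z)\le\int_Z|v|\le60a\ell^{-1/2}\|v\| .
\]
Since $D=z$ on $Z$, the second bound in \eqref{eq:mass} gives \eqref{eq:block}.
\end{proof}

\section{Conclusion}

The near-linear bound of \cite{XZ} depends on the law of the noise in a way that no finite list of moments detects. On the hinge target, the complexity exponents of bounded symmetric noises are exactly the numbers in $[1,4/3]$, and the resonance integral identifies each of them. Lattice noise attains $4/3$, which is also the worst case over all one-dimensional targets. We have not shown that $4/3$ remains the worst case for nonseparable targets in higher dimension.

\appendix
\section{The Resonance Integral}\label{app:resonance}

\subsection{General bounds}

\begin{proof}[Proof of Lemma~\ref{lem:resonance}(a)--(c)]
The formula $\I(h)=\sqrt h\int_{1/B}^\infty(u^2+\psi^2/h)^{-1}\dd u$ shows that $\I$ is increasing. Hence $\I\le\I^*$. The bound $\psi\le2$ gives $\I(h)\ge ch$.

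Since $\sqrt{2\psi(u)}=(\E|e^{iu\xi}-1|^2)^{1/2}$, the even function $\sqrt\psi$ is subadditive. Also $\psi(u)\ge u^2/3$ for $|u|\le1/B$. For $j\ge1$, let $u_j$ minimize $\psi$ on $[j/B,(j+1)/B]$. On that interval,
\[
 \psi(u)\ge\psi(u-u_j)/4\ge(u-u_j)^2/12 .
\]
Thus, for every $h>0$,
\[
 \I(h)\le Ch^{3/2}\sum_{j\ge1}\int_\R\frac{\mathrm dt}{hj^2+t^4}
 \le Ch^{3/4}\sum_{j\ge1}j^{-3/2}.
\]
Integrating gives $\I^*(h)\le Ch^{3/4}$, which completes (a).

In (b), $\Delta\le B$ and $\psi$ has period $2\pi/\Delta$. Let $t=(\sqrt h/\Delta)^{1/2}$, which is at most $2\pi/\Delta$. On $[2\pi/\Delta,2\pi/\Delta+t]$ we have $\psi\le t^2/2$ and $hu^2\le Ct^4$. So $\I(h)\ge ch^{3/2}t^{-3}=c\,\Delta^{3/2}h^{3/4}$.

In (c), $\psi$ is continuous, is positive for $u\ne0$, and tends to $1$ at infinity. It is therefore bounded away from zero on $[1/B,\infty)$, and $\I(h)/h$ is bounded.
\end{proof}

\subsection{Four-point laws}

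\begin{proof}[Proof of Lemma~\ref{lem:resonance}(d)]
In this proof constants may depend on $\alpha$. Substitute $u=2\pi t\sqrt{(1+\alpha^2)/2}$, so that $\psi=\sin^2(\pi t)+\sin^2(\pi\alpha t)$. For an integer $q\ge1$, let $j_q$ be the integer nearest to $q\alpha$, and put
\[
 d_q:=|q\alpha-j_q|,\qquad y_q:=\sqrt h\,q+d_q^2 .
\]
For $|t-q|\le1/2$ we have $\psi\asymp(t-q)^2+d_q^2$, and hence $hu^2+\psi^2\asymp(y_q+(t-q)^2)^2$. The intervals with $q>h^{-1/2}$ contribute an amount of order $h$ to $\I(h)$, and the range $t<1/2$ contributes $O(h^{3/2})$. Therefore
\begin{equation}\label{eq:dioph}
 \I(h)\asymp h+h^{3/2}\sum_{q\le h^{-1/2}}y_q^{-3/2}.
\end{equation}

Let $1<\nu'<\nu$. Infinitely many $q$ satisfy $d_q\le q^{1-\nu'}$. For such $q$, take $\sqrt h=q^{1-2\nu'}$. The $q$th term of \eqref{eq:dioph} gives $\I(h)\ge ch^{3\nu'/(4\nu'-2)}$. Letting $\nu'\uparrow\nu$ proves $\gamma(\xi)\le3\nu/(4\nu-2)$. For $\nu=\infty$, part (a) gives equality.

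Now let $\nu<\nu'<\infty$. Then $d_q\ge cq^{1-\nu'}$ for all $q$, and so
\[
 y_q\ge y_*:=c\,h^{(\nu'-1)/(2\nu'-1)} .
\]
If $\gcd(q,j_q)=n$, then $d_q=nd_{q/n}$ and $y_q\ge ny_{q/n}$. At the cost of the factor $\sum_nn^{-3/2}$, we may thus restrict the sum in \eqref{eq:dioph} to those $q$ coprime to $j_q$.

Split these $q$ into $O(\Lambda^2)$ dyadic groups $Q\le q<2Q$, $Y\le y_q<2Y$. Within a group, the fractions $j_q/q$ are distinct. They are at least $1/(4Q^2)$ apart and lie within $\sqrt{2Y}/Q$ of $\alpha$, so there are at most $1+CQ\sqrt Y$ of them. A nonempty group has $2Y\ge\max\{y_*,\sqrt h\,Q\}$. Its contribution to the sum is therefore at most
\[
 Y^{-3/2}+CQ/Y\le C\bigl(y_*^{-3/2}+h^{-1/2}\bigr).
\]
Hence $\I(h)\le C\Lambda^2\bigl(h^{3\nu'/(4\nu'-2)}+h\bigr)$. Letting $\nu'\downarrow\nu$ completes the proof.
\end{proof}

\subsection{Fourier estimates}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
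By \eqref{eq:symbols}, the two quantities are constant multiples of
\[
 \int\frac{(1-\widehat K)^2}{k^2+p^2}\dd k
 \qquad\text{and}\qquad
 \int\frac{(1-\widehat K)^2}{|k|\sqrt{k^2+p^2}}\dd k .
\]
Let $u=\sqrt{2h}\,k$ and $\operatorname{sinc}t=(\sin t)/t$. Then
\[
 1-\widehat K(k)=\E\bigl[\xi^2\bigl(1-\operatorname{sinc}^2(u\xi/2)\bigr)\bigr]\asymp\min\{1,u^2\},
\]
where the lower bound uses $\E[\xi^2\one_{|\xi|\ge1/2}]\ge3/4$. For $|u|\le1/B$ we have $p\ge k^2/2$. This range contributes $O(h^{3/2})$ to the first integral and $O(h)$ to the second, and both are absorbed because $\I(h)\ge ch$.

The range $|u|\ge1/B$ contributes an amount comparable to $\I(h)$ to the first integral. Its contribution to the second is comparable to
\[
 h\int_{1/B}^\infty\frac{\mathrm du}{u(\sqrt h\,u+\psi)}
 \asymp h\int_{1/B}^\infty\!\int_h^\infty\frac{t^{-1/2}}{tu^2+\psi^2}\dd t\dd u=\I^*(h).\qedhere
\]
\end{proof}

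\section{Coarse Stationary Density Estimates}\label{app:coarse}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $Z\subset\Omega_6$ be an interval of length $a$, and let $\beta_Z=\max_Z|b|\le C\Lambda$. By \eqref{eq:stationary}, almost every $x\in Z$ satisfies
\[
 |\bar\rho'(x)|\le h^{-1}\rho([x-h\beta_Z,x+h\beta_Z]).
\]
The lower bound on $K$ gives $\rho([x-ca,x+ca])\le Ca\bar\rho(x)$ for every $x$. A bounded number of such intervals, with centers in $Z$, cover $Z^{h\beta_Z}$. Hence
\[
 \osc_Z\bar\rho\le2\beta_Z\,\rho(Z^{h\beta_Z})\le Ca\beta_Z\max_Z\bar\rho .
\]
For small $h$ we have $Ca\beta_Z\le1/10$. So $\bar\rho$ is either positive on all of $\Omega_6$ or zero on all of it, and the tail bound excludes the second case. It follows that $\osc_Z\log\bar\rho\le Ca\beta_Z$.

This proves the first assertion. It also proves \eqref{eq:coarse}, because $H=s*\rho$ and $|s|\le\one_{[-a,a]}$. If $I$ is short, sum over consecutive intervals $Z$ covering $I^a$. Since $b$ is monotone,
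\[
 \osc_{I^a}\log\bar\rho\le C\Bigl(\int_I|b|+a\Lambda\Bigr)\le C .
\]

For \eqref{eq:ode}, let $\omega$ equal $e^{U-U(x)}$ between $x$ and $y$, and zero elsewhere. The left side of \eqref{eq:ode} is $|\int\omega\,(\bar\rho'+b\bar\rho)|$. Substituting $F=\bar F+H$ in \eqref{eq:stationary} gives
\[
 \bar\rho'+b\bar\rho=\frac bh\int_0^h(\bar\rho-\bar\rho\circ T_t)\dd t-\frac{H-H\circ T}h .
\]
Between $x$ and $y$ we have $\omega\le e^3$, $|b|\le\beta$, $\int|b|\le3$ and $\int b'\le2\beta$. Apply \eqref{eq:sbp} to the first term with weight $\omega b$, and to the second with weight $\omega$. The resulting bounds are $Ch\beta^2\bar\rho(x)$ and $C\beta\sup_{I^a}|H|$, which proves \eqref{eq:ode}.
\end{proof}

\end{document}
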